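# An Exponential Amortization Gap in Binary Autoencoding

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder can encode an example by solving an optimization problem, or by one pass through a network. We prove that the first is exponentially more powerful on very simple data: $V$-bit vectors generated by a random single layer of neurons. These are reconstructed exactly from $\mathrm{polylog}(V)$ encoded bits and their pairwise correlations with the data. Yet every ReLU or threshold autoencoder with a fixed number $L$ of hidden layers needs width $V^{1/(2L+1)-o(1)}$. An $L$-layer encoder with binary output needs width $V^{1/(2L)-o(1)}$, whatever its decoder. The bounds are unconditional, allow arbitrary real weights, and hold in a more general query model in which both exponents are exact. They rest on versions of the Littlewood–Offord inequality and Peres's noise stability theorem for bit vectors with only polylogarithmic entropy.

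## 1 Introduction

Suppose we are compressing i.i.d. vectors of $V$ bits, and have a good decoder in hand. An example can then be encoded in two ways. We can search for the code with the best reconstruction, or we can *amortize* the search by training a feedforward network to output a code directly.

With squared loss and a linear decoder, amortizing costs nothing. The best code is a linear function of the example, so one layer suffices to carry out principal component analysis (Baldi & Hornik, 1989).

Balsubramani (2016) developed a binary counterpart, the pairwise correlation autoencoder (PC-AE). Its decoder sees only the encodings and their correlations with the data, and the minimax-optimal use of these is a single layer of logistic neurons. Its encoder solves a convex program for each example. In experiments it beat standard autoencoders with the same form of decoder, by a factor of up to nine in loss. That paper observes that its encoder has no explicit form in terms of neurons, and asks for a faster one.

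We ask whether the optimization can be replaced by a feedforward network of comparable width. The network may be deeper, and may use a completely different code and decoder.

It cannot, and the failure is typical. For data generated by almost any single layer of neurons with a suitable polylogarithmic number of inputs, exact reconstruction requires the following widths.

| Autoencoder | Width |
|---|---|
| PC-AE, real or binary code | $\le(\log V)^{O(1)}$ |
| Linear encoder, logistic decoder | $\ge V^{1-o(1)}$ |
| $L$-layer encoder with binary code, any decoder | $\ge V^{1/(2L)-o(1)}$ |
| $L$ hidden ReLU or threshold layers in total | $\ge V^{1/(2L+1)-o(1)}$ |

Narrower networks get polynomially many bits wrong per example on average. Since the weights are unrestricted, better training cannot close the gap. The underlying reason is that a layer of $H$ neurons locates the latent vector only about $H^2$ times more precisely than the layers before it.

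### 1.1 Notation

Bits are written as $\pm1$, and $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. We set $\lambda:=\ln V$ and write $\varphi$ for the standard normal density.

A reconstruction of $\mathbf x\in\{\pm1\}^V$ is given by logits $\mathbf y\in\mathbb R^V$. Its cross-entropy loss is $\sum_v\ln(1+e^{-x_vy_v})$. This is at least $\ln 2$ times the number of errors,
$$\mathrm{err}:=|\{v: x_vy_v\le 0\}| .$$

### 1.2 Problem Setup

Let $\mathbf W\in\mathbb R^{V\times d}$ have unit rows $\mathbf w_v$. The data are
$$\mathbf x=\operatorname{sgn}(\mathbf W\mathbf g),\qquad \mathbf g\sim\mathcal N(0,I_d),\tag{1}$$
an instance of the hidden manifold model (Goldt et al., 2020). Their support $\mathcal X$ has at most $V^d$ elements, one for each cell of a hyperplane arrangement.

We call $\mathbf W$ *incoherent* if $d\le e^{\sqrt\lambda}$ and $|\mathbf w_u^\top\mathbf w_v|\le\lambda^{-100}$ for all $u\ne v$. By Hoeffding's inequality, a matrix with $d=\lceil\lambda^{202}\rceil$ and random entries $\pm d^{-1/2}$ is incoherent with probability $1-o(1)$. We make no attempt to optimize powers of $\lambda$.

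Our lower bounds apply to a broad class of autoencoders. An *$(L,H)$-scheme* processes $\mathbf x$ as follows.

- In each of $L$ rounds, it picks $H$ affine functions of $\mathbf x$ and is told their signs. Its choices may depend arbitrarily on earlier answers.
- It then outputs $\mathbf y=\mathbf c+\mathbf P\mathbf x$. Here $\mathbf c$ and $\mathbf P$ depend arbitrarily on the answers, subject to $\operatorname{rank}\mathbf P\le H$.

The scheme is *binary* if always $\mathbf P=0$, so that only the answers reach the decoder.

Consider a network with $L$ hidden layers of width $H$, whose activations are piecewise affine with boundedly many pieces. Each hidden unit may read the input and all earlier layers, and the output layer may read all hidden units. Once we know which pieces the earlier layers use, each unit of the next layer receives an affine function of $\mathbf x$. So for fixed $L$ the network is an $(L,O(H))$-scheme. If layer $L$ consists of threshold units and forms the code, the scheme is binary, no matter what decoder follows.

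Section 2 shows that PC-AE compresses (1) perfectly. Section 3 gives the lower bound, a matching algorithm, and the two probabilistic results behind the bound. Related work is discussed in Section 4 and extensions in Section 5. All proofs are in Appendix A.

## 2 Encoding by Optimization

Write $n$ examples and their encodings as the columns of $\mathbf X$ and $\mathbf E$. The PC-AE decoder is given $\mathbf E$ and $\mathbf B=\frac1n\mathbf X\mathbf E^\top$. It minimizes its worst-case loss over all data in $[-1,1]^{V\times n}$ having these correlations.

**Proposition 1.** *Let $\mathbf W$ have entries $\pm d^{-1/2}$. Each $\mathbf x\in\mathcal X$ has an encoding in $\mathbb R^d$, and an encoding of $O(d^2\log d)$ bits, from which a fixed single layer of neurons reconstructs it without error. Both are computable in polynomial time. With either one, the minimax loss of PC-AE is zero on every sample.*

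For random $\mathbf W$, then, both the code length and the decoder's memory per output bit are polylogarithmic, and encoding is tractable.

## 3 Encoding in Few Layers

### 3.1 The Cost of Amortization

Our main result is the following.

**Theorem 2.** *Fix an integer $L\ge0$ and $\delta>0$, and let $V$ be sufficiently large. For every incoherent $\mathbf W$, every $(L,H)$-scheme satisfies the following on the data (1).*

*(a) If the scheme is binary and $H^{2L}\le V^{1-\delta}$, then $\ \mathbb E[\mathrm{err}]\ge V^{1-\delta}/H^{2L}$.*

*(b) If $H^{2L+1}\le V^{1-\delta}$, then $\ \mathbb E[\mathrm{err}]\ge V^{1/2-\delta}/H^{L}$.*

In particular, give a constant-depth network any width polynomial in the code length of Proposition 1. It makes at least $V^{1/2-o(1)}$ errors on average, and at least $V^{1-o(1)}$ if its code is binary. PC-AE makes none.

### 3.2 A Matching Algorithm

Algorithm 1 shows that the exponents in the hypotheses of Theorem 2 cannot be improved for schemes.

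> **Algorithm 1** Successive Random Cuts
>
> **Input:** the set $\mathcal X$ and an example $\mathbf x\in\mathcal X$. Initialize $\mathcal C=\mathcal X$.
>
> **Repeat $L$ times:**
> 1. Fix some $\hat{\mathbf x}\in\mathcal C$, and let $m$ be the Hamming diameter of $\mathcal C$.
> 2. Query the signs of $H$ Gaussian linear functions of $(\mathbf x-\hat{\mathbf x},\,2\sqrt m)\in\mathbb R^{V+1}$.
> 3. Keep in $\mathcal C$ the points consistent with the answers.
>
> **Output:** Fix $\hat{\mathbf x}\in\mathcal C$. The binary version returns $\hat{\mathbf x}$. The real version returns $\hat{\mathbf x}+\frac1H\mathbf S\mathbf S^\top(\mathbf x-\hat{\mathbf x})$, with $\mathbf S\in\{\pm1\}^{V\times H}$ random.

**Proposition 3.** *The random choices can be fixed so that the binary version makes at most $m_L:=V\,(4\pi\ln|\mathcal X|/H)^{2L}$ errors on every $\mathbf x\in\mathcal X$. The real version then makes none if $H>8m_L\ln(2V|\mathcal X|)$.*

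Since $\ln|\mathcal X|\le d\lambda=V^{o(1)}$, the error bound in Theorem 2(a) is tight up to $V^{o(1)}$. We also obtain the thresholds for exact reconstruction.

**Corollary 4.** *For fixed $L$ and incoherent $\mathbf W$, the least $H$ for which an $(L,H)$-scheme makes no errors is $V^{1/(2L+1)+o(1)}$. For binary schemes with $L\ge1$, it is $V^{1/(2L)+o(1)}$. The same holds if we only require $\mathbb E[\mathrm{err}]<1$.*

With $O(\log V)$ rounds, Proposition 3 needs only $H=O(d\log V)$. So the gap does close when the encoder may iterate.

### 3.3 What One Neuron Reveals

After some rounds, part of $\mathbf g$ is known, and it acts as a bias on each bit. So define a *source* to be
$$\mathbf x(\mathbf g)=\operatorname{sgn}(\mathbf b+\mathbf W\mathbf g),$$
where $\mathbf b$ is arbitrary, $d\le e^{\sqrt\lambda}$, and $\mathbf W$ has at most $V$ unit rows whose pairwise inner products are at most $\rho:=\lambda^{-99}$ in absolute value.

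Let $p_v:=\varphi(b_v)$, which measures how undecided bit $v$ is. For a weight vector $\mathbf a$, the effective number of undecided weights at scale $\tau>0$ is
$$Q(\tau):=\sum_v p_v\min(1,a_v^2/\tau^2).$$

The next two theorems hold for any fixed $\delta>0$ and all sufficiently large $V$, uniformly over the source, the weights $\mathbf a$, and $t\in\mathbb R$.

**Theorem 5 (Anti-concentration).** *For every $\tau>0$,*
$$\Pr\big[\,|\mathbf a^\top\mathbf x(\mathbf g)-t|\le\tau\,\big]\le V^\delta/\sqrt{Q(\tau)} .$$

**Theorem 6 (Stability).** *For independent standard Gaussians $\mathbf g,\mathbf g'$ and every $\eta\in[V^{-3},1]$,*
$$\Pr\big[\operatorname{sgn}(\mathbf a^\top\mathbf x(\mathbf g)-t)\ne\operatorname{sgn}(\mathbf a^\top\mathbf x(\mathbf g+\eta\mathbf g')-t)\big]\le V^\delta\sqrt\eta .$$

By Theorem 6, a layer of $H$ neurons is unlikely to notice a perturbation of relative size slightly below $H^{-2}$. After $L$ layers, about $V/H^{2L}$ bits therefore remain undecided. Theorem 5 shows that an affine map of rank $H$ cannot recover them if they greatly outnumber $H$.

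## 4 Discussion and Related Work

The gap between amortized and iterative inference is well documented empirically (Cremer et al., 2018). The lower bounds we know of concern a single layer or are conditional:

- O'Neill et al. (2025) prove that one-layer sparse encoders have a nonzero gap.
- Garg et al. (2026) prove a quadratic gap in the sparsity between linear and nonlinear recovery of sparse features.
- Shevchenko et al. (2023) determine the limits of one-hidden-layer autoencoders on Gaussian data.
- Pareek & Risteski (2021) use one-way permutations to build generative networks that are hard to invert.

Theorem 2 is unconditional and holds at every fixed depth. Its data come from a generic single layer that is easy to invert, and the autoencoder need not recover the generating code.

Closest to our setting, Melkman et al. (2020) show that one layer of $O(\sqrt V\log n)$ threshold units encodes any $n$ bit vectors injectively. This is essentially the one-round binary case of Proposition 3. They also exhibit data on which one hidden layer of exactly $\log_2 n$ units fails, and suggest that decoding is the bottleneck of autoencoding. Theorem 2 shows that their $\sqrt V$ is necessary up to $V^{o(1)}$, even when one layer decodes from a polylogarithmic code. Algorithm 1 itself combines random hyperplane hashing (Charikar, 2002) with the recentering used in adaptive one-bit sensing (Baraniuk et al., 2017).

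For independent bits, Theorems 5 and 6 correspond to the Littlewood–Offord inequality (Erdős, 1945; Esseen, 1966) and the theorem of Peres (2004), with the same exponents. Our bits are not even pairwise independent, and their total entropy can be polylogarithmic. Even exact polylogarithmic-wise independence would in general transfer those results only with inverse-polylogarithmic error (Diakonikolas et al., 2010), whereas we need polynomially small probabilities.

Qin et al. (2026) bound the noise sensitivity of unweighted thresholds of halfspaces. With arbitrary weights, some assumption like incoherence is necessary: equal rows, evenly spaced biases and alternating weights violate both theorems.

Several of our tools are borrowed. Eliminating layers one at a time is standard for threshold circuits (Chen et al., 2018). Counting sign changes along a path in Gaussian space is an idea of Kane (2011). Others are credited where they are used.

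### 4.1 Scope and Other Architectures

Our results are asymptotic. They concern what an autoencoder can represent, and do not address learning $\mathbf W$. The exponents are exact for schemes, and for one-layer threshold encoders with unrestricted decoders. Other networks may need still more width.

The errors we guarantee are a vanishing fraction of the $V$ bits. Proposition 3 shows this is unavoidable for schemes with $L\ge1$ and $H\gg d\log V$.

Two classes of networks remain open. One has very wide hidden layers ahead of a narrow bottleneck. The other has smooth activations with unbounded weights.

## 5 Extensions

### 5.1 Logistic Hidden Units

A stochastic logistic unit is a threshold unit with a random bias. Theorem 2 holds for each value of these biases, so it applies unchanged to randomized binary encodings.

Now take one deterministic hidden layer with any monotone activation into $[0,1]$. Let its input weights be arbitrary and its output weights at most $R\ge1$ in magnitude. Rounding each activation to a multiple of $1/(HR)$ moves each logit by at most $1$, and yields a binary $(1,O(H^2R))$-scheme. Each error of that scheme costs the original network at least $\ln(1+1/e)$. Its expected cross-entropy is therefore at least $V^{1-\delta}/(H^4R^2)$, whenever this quantity is at least $1$.

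### 5.2 Pooling and Routing

Max-pooling, top-$k$ activations and hard routing are decided by comparing affine functions. A layer of width $H$ makes at most $H^2$ such comparisons. Schemes may choose entirely new weights after every round, so these architectures also need width $V^{\Omega(1/L)}$, even with separate weights for every routing pattern.

## A Proofs

We assume $\delta<1$ and $V$ large. Positive constants $c,C$ and asymptotic notation may depend on $\delta$ and $L$ only. A quantity is *negligible* if it is $V^{-\omega(1)}$.

We use the following standard facts.

- **Gaussian concentration.** If $F$ is $A$-Lipschitz, then $\Pr[F(\mathbf g)\le\mathbb EF-r]\le e^{-r^2/2A^2}$.
- **Maurey–Pisier inequality** (Pisier, 1986). For Lipschitz $F$ and $q\ge2$, $\ \|F(\mathbf g)-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\||\nabla F(\mathbf g)|\big\|_{L^q}$.
- **Esseen's inequality.** $\Pr[|X-t|\le1]\le C\int_{-1}^1|\mathbb Ee^{i\xi X}|\,d\xi$.
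- **Box inequality** (repeated Cauchy–Schwarz; Babai et al., 1992). Let $y_1,\dots,y_k$ be independent, with independent copies $y_j^0,y_j^1$, and let $\Phi$ be real. Then
$$|\mathbb Ee^{i\Phi(y_1,\dots,y_k)}|^{2^k}\le\mathbb E\exp\Big(i\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}\Phi(y_1^{\omega_1},\dots,y_k^{\omega_k})\Big).$$
- **Nikolskii and Markov inequalities.** A polynomial $R$ of degree at most $m$ (with $m\ge1$) satisfies $\|R\|_\infty\le Cm\|R\|_2$ and $\|R'\|_\infty\le m^2\|R\|_\infty$ on $[-1,1]$.

### A.1 The Upper Bounds

**Proof of Proposition 1.** The system $x_v\sqrt d\,\mathbf w_v^\top\mathbf z\ge1$, $v\in[V]$, is feasible and has coefficients $\pm1$. Linear programming finds a basic solution. By Cramer's rule, clearing denominators gives an integer solution $\mathbf z$ with entries at most $d!$ in magnitude. This is the real encoding. The binary encoding lists the binary digits of each $z_j+d!$, together with one constant bit.

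In both cases $\mathbf w_v^\top\mathbf z=\hat{\mathbf w}_v^\top\mathbf e$ for fixed weights $\hat{\mathbf w}_v$, where $\mathbf e$ is the encoding. This number is nonzero and has sign $x_v$.

The rest is the argument of Chow (1961). If $\mathbf X'\in[-1,1]^{V\times n}$ has the same correlations with $\mathbf E$ as $\mathbf X$, then $\sum_i(X_{vi}-X'_{vi})\,\hat{\mathbf w}_v^\top\mathbf e^{(i)}=0$. Every term is nonnegative, so $\mathbf X'=\mathbf X$. Only one dataset is consistent with the correlations, and the minimax loss is zero. ∎

**Proof of Proposition 3.** Consider a round with $m>0$, and two points of $\mathcal C$ at Hamming distance $m'$. Their lifts to $\mathbb R^{V+1}$ have norms at most $\sqrt{8m}$ and span a parallelogram of area at least $2\sqrt{m'}\cdot2\sqrt m$. So their angle is at least $\frac12\sqrt{m'/m}$, and one query separates them with probability at least $\frac1{2\pi}\sqrt{m'/m}$.

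If $m'>m(4\pi\ln|\mathcal X|/H)^2$, all $H$ queries fail to do so with probability below $|\mathcal X|^{-2}$. Some choice of queries therefore separates all such pairs. After $L$ rounds, the diameter is at most $m_L$.

In the real version, condition on row $v$ of $\mathbf S$. Then $y_v-x_v$ is a sum of at most $Hm_L$ independent symmetric terms $\pm2/H$. Hence $\Pr[|y_v-x_v|\ge1]\le2e^{-H/8m_L}$, and a union bound over $v$ and $\mathbf x$ finishes the proof. ∎

### A.2 The Lower Bound

We deduce Theorem 2 from Theorems 5 and 6. We need a variant of the rank bound for perturbed identity matrices (Alon, 2009), which Garg et al. (2026) use in a similar way.

**Lemma 7.** *Let $\mathbf P$ be a square matrix of rank at most $H$, and let $\Lambda\ge1$. At most $8H\Lambda$ indices $v$ have both $P_{vv}\ne0$ and $\sum_{u\ne v}\min(1,P_{vu}^2/P_{vv}^2)\le\Lambda$.*

*Proof.* Say there are $k$ such indices, and scale their rows so that $P_{vv}=1$. Sample each with probability $1/(2\Lambda)$. Keep a sampled $v$ if the sum of $\min(1,P_{vu}^2)$ over the other sampled $u$ is below $1$. By Markov's inequality, some outcome keeps $k'\ge k/(4\Lambda)$ indices. Their principal submatrix has trace $k'$ and squared Frobenius norm at most $2k'$. Since $\operatorname{tr}^2\le\operatorname{rank}\cdot\|\cdot\|_F^2$, we get $H\ge k'/2$. ∎

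We also need a count. Let $\mathbf G\sim\mathcal N(0,\nu I)$ with $\nu\in[1,2]$, and let $N(r):=|\{v:|\mathbf w_v^\top\mathbf G|\le r\}|$. Any two of these projections have joint density at most $1$. So $\mathbb EN(r)\le rV$ for all $r$, and
$$\mathbb EN(r)\ge crV,\qquad \mathbb EN(r)^2\le C(rV)^2\qquad\text{for }1/V\le r\le1.\tag{2}$$

**Proof of Theorem 2.** Set
$$\epsilon=\frac{\delta}{8L+8},\qquad\eta=H^{-2}V^{-4\epsilon},\qquad U=\eta^LV .$$
Then $U\ge V^{8\epsilon}$ in case (a), and $U\ge HV^{8\epsilon}$ in case (b). If $L\ge1$, then $\eta\ge V^{-2}$.

Let $\mathbf g_0,\dots,\mathbf g_L$ be independent standard Gaussians, and put $\mathbf G_r=\sum_{j<r}\eta^j\mathbf g_j$. Signs are invariant under scaling, so we may take $\mathbf x=\operatorname{sgn}(\mathbf W\mathbf G_{L+1})$.

*Step 1: a run that ignores $\mathbf g_L$.* Define the *reference run* of the scheme by answering the queries of round $r$ on the input $\operatorname{sgn}(\mathbf W\mathbf G_r)$. Its round-$r$ queries depend only on $\mathbf g_0,\dots,\mathbf g_{r-2}$. Condition on these, and consider the source with bias $\mathbf W\mathbf G_{r-1}/\eta^{r-1}$.

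The reference input is this source at $\mathbf g_{r-1}$. The true input is the same source at $\mathbf g_{r-1}+\eta'\mathbf g'$, with $\eta'\in[\eta,2\eta]$ and $\mathbf g'$ an independent standard Gaussian. By Theorem 6, each query distinguishes them with probability at most $V^\epsilon\sqrt{2\eta}$. So the true and reference runs agree, except with probability $2LV^{-\epsilon}$.

*Step 2: the undecided bits.* Condition on $\mathbf g_0,\dots,\mathbf g_{L-1}$. This fixes the pair $(\mathbf c,\mathbf P)$ of the reference run. Write $\mathbf y=\mathbf c+\mathbf P\mathbf x$, where
$$\mathbf x=\operatorname{sgn}\mathbf Z,\qquad\mathbf Z=\mathbf b+\mathbf W\mathbf g_L,\qquad\mathbf b=\mathbf W\mathbf G_L/\eta^L.$$
Let $A=\{v:|b_v|\le1\}$. By (2) and the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have
$$|A|\ge cU\qquad\text{and}\qquad|\{v:|b_v|\le\lambda\}|\le\lambda^2U.\tag{3}$$
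For $L=0$, (3) holds trivially.

Let $\zeta=1$ in case (a), and $\zeta=V^{-3\epsilon}U^{-1/2}$ in case (b). We claim that under (3), at least half of the $v\in A$ satisfy
$$\Pr_{\mathbf g_L}\big[\,|Z_v|\le\zeta\ \text{ and }\ x_vy_v\le0\,\big]\ge c\zeta.\tag{4}$$
For $v\in A$, the variable $Z_v$ falls in each half of $[-\zeta,\zeta]$ with probability at least $\varphi(2)\zeta$. In case (a), $y_v$ is constant, and (4) follows.

*Step 3: proof of (4) in case (b).* Apply Lemma 7 with $\Lambda=V^{4\epsilon}$ to the principal submatrix on $A$. All but $8H\Lambda=o(U)$ indices $v\in A$ have
$$P_{vv}=0\qquad\text{or}\qquad\sum_{u\in A\setminus\{v\}}\min(1,P_{vu}^2/P_{vv}^2)>\Lambda .$$
Fix such a $v$. For $u\ne v$, put $a_u=P_{vu}$ and $Z'_u=Z_u-(\mathbf w_u^\top\mathbf w_v)Z_v$.

The vector $\mathbf Z'$ is independent of $Z_v$. After normalizing its rows, $\operatorname{sgn}\mathbf Z'$ is a source. Its parameters satisfy $p_u\ge\varphi(2)$ for $u\in A$, and $\sum_up_u\le\lambda^2U$ by (3). Also $\Pr[|Z'_u|\le\zeta]\le3\zeta p_u$, up to a negligible term.

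Define
$$y'=c_v+\mathbf a^\top\operatorname{sgn}\mathbf Z',\qquad\Delta=\sum_{u\ne v}|a_u|\,\mathbf 1[|Z'_u|\le\zeta].$$
Both depend only on $\mathbf Z'$. Whenever $|Z_v|\le\zeta$, we have $|y_v-y'|\le|P_{vv}|+2\Delta$.

Suppose first that $Q(\tau)=\varphi(2)\Lambda$ for some positive $\tau\ge|P_{vv}|$. By continuity of $Q$, this is the case whenever $P_{vv}\ne0$. Theorem 5 gives $\Pr[|y'|\le3\tau]=O(V^{-\epsilon})$. By the Markov and Cauchy–Schwarz inequalities,
$$\Pr[\Delta>\tau]\le3\zeta\sum_up_u\min(1,|a_u|/\tau)+o(1)\le3\zeta\sqrt{\lambda^2U\Lambda}+o(1)=o(1).$$

If there is no such $\tau$, then $P_{vv}=0$ and $\sum_{a_u\ne0}p_u\le\Lambda$. In that case $\Pr[\Delta\ne0]\le3\zeta\Lambda+o(1)=o(1)$.

Either way, with probability $1-o(1)$ over $\mathbf Z'$, the sign of $y_v$ is constant as $Z_v$ ranges over $[-\zeta,\zeta]$. This proves (4).

*Step 4: returning to the true run.* By (3) and (4), the reference output errs on at least $c\zeta U$ bits with $|Z_v|\le\zeta$, in expectation. The total number of bits with $|Z_v|\le\zeta$ is $N(\zeta\eta^L)$, taken with $\mathbf G=\mathbf G_{L+1}$.

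Since $\zeta U\ge1$, (2) and Cauchy–Schwarz show that the event on which the runs differ contributes only $O(\zeta U\,V^{-\epsilon/2})$ to this expectation. Hence $\mathbb E[\mathrm{err}]\ge c\zeta U$. Finally, $\zeta U$ equals $V^{1-4L\epsilon}/H^{2L}$ in case (a) and $V^{1/2-(2L+3)\epsilon}/H^L$ in case (b), which gives both bounds. ∎

### A.3 Sums of Local Functions

It remains to prove Theorems 5 and 6. Write $Z_v=b_v+\mathbf w_v^\top\mathbf g$. The bits with $|b_v|>\lambda$ are constant except with negligible probability, and their total $p_v$ is negligible. So we discard them. The estimates of this subsection need only $|b_v|\le2\lambda$.

Call a bounded measurable function $f:\mathbb R\to\mathbb C$ *local* if it is supported in $[-\frac1{2\lambda},\frac1{2\lambda}]$. For local $f$, define
$$\|f\|_*:=\sup\Big\{\Big|\int fD\,\Big|\ :\ D\text{ entire},\ |D(z)|\le1\text{ for all complex }|z|\le1/\lambda\Big\}.$$
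Clearly $\|\bar f\|_*=\|f\|_*\le\|f\|_1$. Suppose also that $f$ is supported in an interval of length $s$ and is orthogonal to all polynomials of degree below $k$. Taylor's theorem and Cauchy's estimate for $D^{(k)}$ then give
$$\|f\|_*\le(2\lambda s)^k\|f\|_1.\tag{5}$$

**Lemma 8.** *For local functions $f_v$ and any set $S$ of at most $\lambda^7$ bits,*
$$\Big|\mathbb E\prod_{v\in S}f_v(Z_v)\Big|\le\prod_{v\in S}Cp_v\|f_v\|_* .$$

*Proof.* The covariance $\Sigma$ of $(Z_v)_{v\in S}$ satisfies $\|\Sigma-I\|\le\rho|S|\le\lambda^{-92}$, so $\det\Sigma\ge2^{-|S|}$. For complex $z_v$ with $|z_v|\le1/\lambda$,
$$|(\mathbf z-\mathbf b)^\top(\Sigma^{-1}-I)(\mathbf z-\mathbf b)|\le1,\qquad\operatorname{Re}(z_v-b_v)^2\ge b_v^2-5 .$$
So the joint density is an entire function bounded by $\prod_{v\in S}Cp_v$ on this polydisc. Integrate it against the $f_v$ one variable at a time. ∎

**Lemma 9.** *Let $f_v$ be local functions with $|f_v|\le1$ and $\sum_vp_v(\|f_v\|_*+\|f_v\|_2^2)\le\kappa$. For even $q\le\lambda^7$,*
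$$\Big\|\sum_vf_v(Z_v)\Big\|_{L^q}\le\frac{eq}{\ln(1+q/(C\kappa))} .$$
*This is $O(\kappa+q)$, and it is $o(q)$ if $\kappa=o(q)$. In particular, if $\kappa=O(\lambda)$, the sum has modulus at most $\lambda^2$ except with negligible probability.*

*Proof.* Expand the $q$-th power of the modulus, and partition the $q$ factors according to which share a bit. A product of two or more factors $f_v$ or $\bar f_v$ has $\|\cdot\|_*\le\|f_v\|_2^2$. By Lemma 8, each block therefore contributes at most $C\kappa$ after summing over its bit.

The moment is thus at most $\sum_\pi(C\kappa)^{|\pi|}$, summed over partitions $\pi$ of $[q]$. This is the $q$-th moment of a Poisson variable with mean $C\kappa$, which is at most $q!\,r^{-q}\exp(C\kappa(e^r-1))$ for every $r>0$. Take $r=\ln(1+q/(C\kappa))$. The last claim is Markov's inequality with $q\sim\lambda^2$. ∎

### A.4 Anti-Concentration

The main step is Lemma 12, which bounds a characteristic function. Its proof first takes finite differences to make every factor local, so that only polylogarithmically many bits interact at a time. The factors can then be smoothed, after which Gaussian concentration applies.

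For complex numbers $f_v$, let $T_q(f):=\sum_{|S|<q}\prod_{v\in S}f_v$. The following truncation bound follows ideas of Gopalan & Yehudayoff (2020) and Gopalan et al. (2018).

**Lemma 10.** *Let $u=\frac1q|\sum_vf_v|+(\frac1q\sum_v|f_v|^2)^{1/2}$. If $u\le\frac12$ or $|\prod_v(1+f_v)|\le1$, then*
$$\Big|\prod_v(1+f_v)-T_q(f)\Big|\le3(10u)^q.$$

*Proof.* We may assume $u>0$. Every complex $y$ satisfies
$$|1+y|\le\exp(\operatorname{Re}y+|y|^2/2).\tag{6}$$
So $|\prod_v(1+zf_v)|\le e^{3q/2}\le5^q$ on the circle $|z|=1/u$, and the coefficient of $z^j$ has modulus at most $5^qu^j$. If $u\le\frac12$, sum this over $j\ge q$. Otherwise the difference is at most $1+5^q\sum_{j<q}u^j\le3(10u)^q$. ∎

**Lemma 11.** *Fix $k$, and let $m\sim\lambda^6$. There is a $C^k$ function $K$ supported in $[-\frac1{16\lambda},\frac1{16\lambda}]$ such that $\int KD=D(0)$ for all polynomials $D$ of degree below $m$, and $\|K^{(j)}\|_\infty=O(\lambda^{13(j+1)})$ for $j\le k$.*

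*Proof.* On $[-1,1]$, let $\psi=(1-z^2)^{k+1}$. Let $R$ be the polynomial of degree below $m$ with $\int\psi RD=D(0)$ for all such $D$. Nikolskii's inequality on $[-\frac12,\frac12]$ gives
$$\int\psi R^2=R(0)\le Cm\Big(\int\psi R^2\Big)^{1/2},$$
so $\|\psi R\|_2=O(m)$. The Nikolskii and Markov inequalities now bound the $j$-th derivative of $\psi R$ by $O(m^{2j+2})$. Extend $\psi R$ by zero, and set $K(z)=16\lambda\,(\psi R)(16\lambda z)$. ∎

**Lemma 12.** *Let $\theta_v\in[-\pi,\pi]$ satisfy $\Theta:=\sum_vp_v\theta_v^2\ge V^\delta$. Then $\mathbb E\exp\big(i\sum_v\theta_v\mathbf 1[Z_v>0]\big)$ is negligible.*

*Proof.* Let $k=\lceil3/\delta\rceil+1$ and $s=\lambda^2/\Theta\le\lambda^2V^{-\delta}$. Choose even integers $q\sim\lambda^4$ and $m\sim\lambda^6$.

*Step 1: differencing.* Write $\mathbf g=(\mathbf g_0+s\sum_{j=1}^k\mathbf g_j)/\nu$, with independent standard Gaussians and $\nu=\sqrt{1+ks^2}$. Redefine $Z_v:=\nu b_v+\mathbf w_v^\top\mathbf g_0$. This changes each $p_v$ by a factor $1+o(1)$.

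Apply the box inequality to $\mathbf g_1,\dots,\mathbf g_k$, and Jensen's inequality to $\mathbf g_0$. The $2^k$-th power of the modulus we want is at most $\mathbb E\exp(i\sum_v\theta_vh_v(Z_v))$, where
$$h_v(z)=\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}\,\mathbf 1\Big[z+s\sum_j\mathbf w_v^\top\mathbf g_j^{\omega_j}>0\Big].$$
As $k$ is constant, it suffices to show that this expectation is negligible.

Let $\mu_v=p_v\theta_v^2/\Theta$ and $\gamma_v=\min_j|\mathbf w_v^\top(\mathbf g_j^0-\mathbf g_j^1)|$. The mean of $\sum_v\mu_v\gamma_v$ is at least a positive constant. By incoherence, its squared Lipschitz constant is $O(\max_v\mu_v+\rho)=O(\rho)$. So except with negligible probability,
$$\sum_v\mu_v\gamma_v\ge c\qquad\text{and}\qquad|\mathbf w_v^\top\mathbf g_j^0|,\ |\mathbf w_v^\top\mathbf g_j^1|\le\lambda\ \text{ for all }v,j.$$
Fix vectors with these properties. Only $\mathbf g_0$ is now random, and each $h_v$ satisfies the following.

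- It is bounded by $2^k$ and supported in $[-k\lambda s,k\lambda s]$.
- It is orthogonal to polynomials of degree below $k-1$, being a $(k-1)$-fold difference of a compactly supported function.
- It equals $\pm1$ between its first two jumps, which are $s\gamma_v$ apart.

Put $f_v=e^{i\theta_vh_v}-1=i\theta_vh_v+r_v$. Both $\|r_v\|_1$ and $\|f_v\|_2^2$ are $O(\theta_v^2\lambda s)$, and $\|h_v\|_*\le V^{-2}$ by (5). Therefore
$$\sum_vp_v(\|f_v\|_*+\|f_v\|_2^2)=O(\lambda^3).\tag{7}$$
Let $M=\mathbb E\sum_vf_v(Z_v)$. By Lemma 8 and the third property,
$$|M|=O(\lambda^3),\qquad-\operatorname{Re}M\ge\sum_v(1-\cos\theta_v)\,s\gamma_v\,\frac{p_v}2\ge c\lambda^2.\tag{8}$$

*Step 2: truncation.* From here on, functions indexed by $v$ are evaluated at $Z_v$ inside sums and products. By (7), Lemma 9 applies to both $f_v/2$ and $|f_v|^2/4$ with $\kappa=O(\lambda^3)=o(q)$. So the quantity $u$ of Lemma 10 has $\|u\|_{L^q}=o(1)$. Since $|\prod_v(1+f_v)|=1$, the difference between $\mathbb E\prod_v(1+f_v)$ and $\mathbb ET_q(f)$ is negligible.

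*Step 3: smoothing.* Let $\tilde f_v=f_v*K$, with $K$ from Lemma 11. It is supported in $I=[-\frac1{8\lambda},\frac1{8\lambda}]$, and
$$|\tilde f_v|+|\tilde f_v'|\le\alpha_v:=\lambda^{28}\theta_v^2s+V^{-2}\le V^{-\delta/2}.$$
The first term of $\alpha_v$ accounts for $r_v$. The second accounts for $i\theta_vh_v$, by Taylor expansion of $K$ and $K'$ against the vanishing moments of $h_v$.

The function $f_v-\tilde f_v$ is supported in $I$ and orthogonal to polynomials of degree below $m$. So $\|f_v-\tilde f_v\|_*\le2^{-m}$ by (5). Replace factors one at a time in each of the $e^{O(\lambda^5)}$ terms of $T_q$, using Lemma 8. This gives
$$|\mathbb ET_q(f)-\mathbb ET_q(\tilde f)|\le e^{O(\lambda^5)}2^{-m},$$
which is negligible. In the same way, the mean of $F:=\sum_v\tilde f_v$ differs negligibly from $M$.

*Step 4: concentration.* Let $Y=\sum_v\alpha_v\mathbf 1[Z_v\in I]$. Since $\sum_vp_v\alpha_v=O(\lambda^{30})$, Lemma 9 gives $\|Y\|_{L^m}=O(\lambda^{30})$. Moreover, using incoherence for the gradient,
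$$\sum_v|\tilde f_v|^2\le V^{-\delta/2}Y,\qquad|\nabla F|^2\le V^{-\delta/2}Y+\rho Y^2 .$$
The Maurey–Pisier inequality gives $\|F-\mathbb EF\|_{L^m}=O(\lambda^{33}\sqrt\rho)=o(1)$. So outside an event of probability $2^{-m}$, we have $|F-M|\le1$ and $\sum_v|\tilde f_v|^2\le1$. The exceptional event contributes negligibly, because $|T_q(\tilde f)|\le e^{O(\lambda^5)}$ always.

Outside it, (8) shows that Lemma 10 applies to $\tilde f$ with $u=O(1/\lambda)$. So $T_q(\tilde f)$ differs negligibly from $\prod_v(1+\tilde f_v)$. By (6) and (8), this product has modulus at most $\exp(2-c\lambda^2)$, which is negligible. ∎

**Proof of Theorem 5.** Scale so that $\tau=1$, and write $Q=Q(1)\le V$. We may assume $Q\ge1$. Let $[\![y]\!]$ be the distance from $y$ to $2\pi\mathbb Z$, and let $\Theta(\xi)=\sum_vp_v[\![2\xi a_v]\!]^2$.

By Lemma 12, the characteristic function of $\mathbf a^\top\mathbf x$ at $\xi$ is negligible unless $\Theta(\xi)<V^\delta$. Apply Jensen's inequality with the weights $p_v\min(1,a_v^2)/Q$:
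$$\mathbf 1[\Theta(\xi)<V^\delta]\le e^{1-\Theta(\xi)/V^\delta}\le e\sum_{a_v\ne0}\frac{p_v\min(1,a_v^2)}{Q}\exp\Big(-\frac{Q}{V^\delta}\cdot\frac{[\![2\xi a_v]\!]^2}{\min(1,a_v^2)}\Big).$$
Each exponential on the right has integral $O(V^{\delta/2}/\sqrt Q)$ over $[-1,1]$. For $|a_v|\le1$ it is a Gaussian integral, and for $|a_v|>1$ the bound follows by periodicity. Esseen's inequality completes the proof. ∎

### A.5 Stability

A weighted sum of the bits can have a smooth trend in $\mathbf g$ that is far larger than its fluctuations. So Theorem 6 does not follow by bounding the change in the sum and applying Theorem 5 once. Instead we count sign changes along a line, scale by scale. At each scale the trend is a polynomial of bounded degree, which causes few sign changes.

**Proof of Theorem 6.** Let $\epsilon=\delta/3$, $\beta=\lceil V^\epsilon\rceil$ and $k=\lceil2/\epsilon\rceil$. We may assume $\eta\le V^{-\epsilon}$, since the bound is trivial otherwise. Put $\eta_j=\beta^j\eta$, and let $J\le3/\epsilon$ be the largest index with $\eta_J\le V^{-\epsilon}$. Then $\eta_J\ge V^{-2\epsilon}/2$.

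Fix $\mathbf g'$ such that $|\mathbf g'|\le\lambda\sqrt d$ and every $c_v:=\mathbf w_v^\top\mathbf g'$ satisfies $0<|c_v|\le\lambda$. The other values of $\mathbf g'$ have negligible probability. For $s\in[0,\eta_J]$ we have $s|\mathbf g'|\le V^{-\epsilon/2}$. So the laws of $\mathbf g$ and $\mathbf g+s\mathbf g'$ have likelihood ratio in $[\frac12,2]$, outside a set negligible under both.

Let $X(s)=\mathbf a^\top\mathbf x(\mathbf g+s\mathbf g')-t$. Bit $v$ flips at time $s_v=-Z_v/c_v$, changing $X$ by $2a_v\operatorname{sgn}c_v$.

Call the multiples of $\eta$ *grid points*. Divide $[0,\eta_J]$ into closed *level-$j$ intervals* of length $\eta_j$. Let $N_j$ count those on whose grid points $\operatorname{sgn}X$ is not constant. Up to a negligible term, the probability we want is at most
$$2(\eta/\eta_J)\,\mathbb EN_0.\tag{9}$$

*Step 1: the shape of $X$ on one interval.* For $1\le j\le J$, let $\tau_j=\inf\{\tau>0:Q(\tau)\le1/\eta_j\}$. If $\tau_j>0$, then $Q(\tau_j)=1/\eta_j$. Call $v$ *heavy* if $|a_v|>\tau_j$, and *light* otherwise. Then
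$$\sum_{\text{heavy}}p_v\le1/\eta_j,\qquad\sum_{\text{light}}p_va_v^2\le\tau_j^2/\eta_j.$$

Fix a level-$j$ interval $I$. The event $s_v\in I$ says that $Z_v$ lies in an interval of length at most $\lambda\eta_j$, whose indicator is local. By Lemma 9 with $\kappa=2\lambda$, at most $\lambda^2$ heavy bits flip in $I$, except with negligible probability.

The light bits contribute nothing if $\tau_j=0$, so suppose $\tau_j>0$. For $s\in I$, decompose the indicator of $I\cap[0,s]$ in $L^2(I)$ as $\pi_s+r_s$, where $\pi_s$ is its projection onto polynomials of degree below $k$. Extend both by zero. Then $|r_s|\le C$, and for fixed $z$, the value $\pi_s(z)$ is a polynomial in $s$ of degree at most $k$.

Between the left end of $I$ and $s$, the light bits therefore change $X$ by a polynomial in $s$ of degree at most $k$, plus
$$\sum_{\text{light}}2a_v\operatorname{sgn}(c_v)\,r_s(s_v).\tag{10}$$
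Apply Lemma 9 to $f_v(z)=a_v\operatorname{sgn}(c_v)\,r_s(-z/c_v)/(C\tau_j)$. We have $\|f_v\|_2^2\le\lambda\eta_ja_v^2/\tau_j^2$, and $\|f_v\|_*\le(2\lambda^2\eta_j)^k\le1/V$ by (5). So $\kappa=O(\lambda)$, and (10) has modulus at most $\lambda^3\tau_j$ except with negligible probability.

Take a union bound over the polynomially many intervals and grid points. Outside a negligible event, every level-$j$ interval carries a piecewise polynomial $R$, of degree at most $k$ and with at most $\lambda^2$ breakpoints, such that $|X-R|\le\lambda^3\tau_j$ at its grid points.

*Step 2: counting sign changes.* In a level-$j$ interval, mark the breakpoints of $R$ and the isolated solutions of $|R|=2\lambda^3\tau_j$. There are $O(\lambda^2)$ marks. Consider a level-$(j-1)$ subinterval with no mark. If $\tau_j=0$, then $X$ is constant on it. Otherwise there are two possibilities.

- $|R|>2\lambda^3\tau_j$ throughout. Then $\operatorname{sgn}X$ is constant on its grid points.
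- $|R|\le2\lambda^3\tau_j$ throughout. Then $|X|\le3\lambda^3\tau_j$ at its left endpoint.

Let $M_j$ count the level-$(j-1)$ intervals with $|X|\le3\lambda^3\tau_j$ at the left endpoint, and set $M_j=0$ if $\tau_j=0$. An interval counted by $N_{j-1}$ lies inside one counted by $N_j$. Hence
$$N_{j-1}\le\lambda^3N_j+M_j .$$

Cover $[-3\lambda^3\tau_j,3\lambda^3\tau_j]$ by $O(\lambda^3)$ windows of radius $\tau_j$. Theorem 5 and the likelihood ratio bound give
$$\mathbb EM_j\le\frac{\eta_J}{\eta_{j-1}}\cdot C\lambda^3V^\epsilon\sqrt{\eta_j}\le C\lambda^3V^\epsilon\,\eta_J\sqrt{\beta/\eta}.$$
Since $N_J\le1$ and $J$ is bounded, unrolling the recursion bounds (9) by
$$\lambda^{O(1)}\big(V^{2\epsilon}\eta+V^{3\epsilon/2}\sqrt\eta\big)=o\big(V^\delta\sqrt\eta\big).$$
The negligible terms are absorbed because $\eta\ge V^{-3}$. ∎
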